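\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\g}{\mathfrak g}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ab}{ab}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Lie groups that satisfy L\'evy's inequality]{The connected Lie groups
that satisfy L\'evy's maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

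\begin{abstract}
Khare extended the Hoffmann-J{\o}rgensen, Ottaviani--Skorohod, Mogul'skii and
L\'evy--Ottaviani inequalities to all Lie groups with a left-invariant
Riemannian metric. L\'evy's maximal inequality for independent
\emph{symmetric} variables is absent from this list. We determine the
connected Lie groups over which it holds, up to a constant depending on the
group and its metric. They are exactly those whose exponential map is a
diffeomorphism; equivalently, those in which squaring is injective.

We also classify the connected Lie groups over which the inequality holds for
lazy symmetric variables, or with an extra term for the largest increment.
Both versions hold if and only if the group has a compact normal subgroup
such that the quotient is simply connected and solvable, and its Lie algebra
does not map onto that of the motion group of the plane. In particular, they
fail over a Lie group that is isometric to Euclidean $3$-space.
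\end{abstract}

\maketitle

\section{Introduction: symmetric variables in left-invariant metric groups}

In \cite{Kh}, Khare showed that many inequalities for sums of independent
random vectors need only a (strongly) left-invariant metric, and hence hold
over every Lie group. None of those inequalities involves symmetry. In this
note we ask over which Lie groups the basic inequality for symmetric
variables survives. We begin with the notions involved.

\begin{definition}
Let $G$ be a separable topological group with identity $e$ and a compatible
left-invariant metric $d_G$. Write $|g| := d_G(e,g)$, so that
$|g^{-1}|=|g|$ and $|gh|\leq|g|+|h|$.
\begin{enumerate}
\item A $G$-valued random variable $X$ is \emph{symmetric} if $X^{-1}$ has
the same law as $X$, and \emph{lazy} if $\Pb(X=e)\geq1/2$.
\item Given $X_1,\dots,X_n$, set
\[
S_k := X_1\cdots X_k,\qquad U_n := \max_{k\leq n}|S_k|,\qquad
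M_n := \max_{k\leq n}|X_k|.
\]
\item We say that $G$ \emph{satisfies L\'evy's inequality} if there is $C$
such that
\begin{equation}\label{Elevy}
\Pb(U_n>Ct)\leq C\,\Pb(|S_n|>t),\qquad\forall t>0,
\end{equation}
for all $n$ and all independent symmetric $X_1,\dots,X_n$.
\end{enumerate}
\end{definition}

The variables need not be identically distributed, and no moments are
assumed. The classical proof of \eqref{Elevy} inverts the variables after
time $k$ to get a copy $S_n'$ of $S_n$, and uses that $S_nS_n'=S_k^2$. This
identity needs commutativity, and without it the inequality itself can fail.

\begin{example}\label{Xzeno}
Let $E(2)=\R^2\rtimes SO(2)$. Let the points $p_1=0,p_2,\dots,p_n=0$ travel
along a segment of length $L$ and back, in steps of length $\delta$. Let
$X_k$ be the rotation about $p_k$ by an independent uniform angle. Then $X_k$
is symmetric. As $S_k^{-1}(0)-p_k$ has mean zero, induction gives
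$\E\|S_k^{-1}(0)-p_k\|^2=(k-1)\delta^2\leq2L\delta$. So if $\delta\leq1/L$,
then $\E|S_n|$ is bounded while $\E U_n$ is at least of order $L$.
\end{example}

Thus symmetric noise can drag a product along a prescribed path. This is an
analogue of the dragging of a quantum state by repeated measurements
\cite{AV}, and is related to stabilization by noise \cite{ACW}. Our results
say that over connected Lie groups, \emph{dragging and the non-uniqueness of
square roots are the only obstructions to L\'evy's inequality}, and they
identify the groups in which each occurs.

\begin{remark}[Conventions]
From now on $G$ is a connected Lie group with Lie algebra $\g$ and a
left-invariant Riemannian metric. Any two such metrics are bi-Lipschitz
equivalent. Closed balls are compact, $|\exp\xi|\leq\|\xi\|$, continuous
homomorphisms are Lipschitz, and $\|\rho(g)\|\leq e^{C|g|}$ for each
finite-dimensional representation $\rho$. In a quotient group, the length of
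an element is the least length of its lifts. The maximal compact subgroups
$K$ of $G$ are connected and conjugate, and $G/K$ is diffeomorphic to a
Euclidean space. For this and other standard Lie theory see \cite{HN}.

The letter $C$ denotes constants that may change from line to line. They
depend only on $G$, its metric, and auxiliary data fixed along the way. For
any sequence $(a_k)$ of group elements or matrices we write
$a_{i,j}:=a_{i+1}\cdots a_j$, with $a_{i,i}$ the identity.
\end{remark}

\section{L\'evy's inequality for connected Lie groups}

\subsection{The classification, following previous variants}

We start with the Banach space version.

\begin{theorem}[L\'evy; see {\cite[Proposition 2.3]{LT}}]
For independent symmetric variables in a separable Banach space,
$\Pb(U_n>t)\leq2\,\Pb(\|S_n\|>t)$ for all $t>0$.
\end{theorem}

Khare and Rajaratnam extended this to abelian groups. A special case of their
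result is:

\begin{theorem}[\cite{KR}]\label{Tkr}
For independent symmetric variables in a separable abelian metric group,
$\Pb(\max_{k\leq n}|S_k^2|>2t)\leq2\,\Pb(|S_n|>t)$ for all $t>0$.
\end{theorem}

Hence an abelian group satisfies L\'evy's inequality as soon as
$|g|\leq C|g^2|$. Our first main result shows that this criterion remains
correct for all connected Lie groups, although reflection is no longer
available. Call $G$ \emph{exponential} if $\exp:\g\to G$ is a diffeomorphism.
By the Dixmier--Saito theorem \cite{Di,Sa}, this holds if and only if $G$ is
simply connected and solvable, and no $\ad\theta$ with $\theta\in\g$ has a
nonzero purely imaginary eigenvalue.

\begin{theorem}\label{TA}
The following are equivalent for a connected Lie group $G$ with a
left-invariant Riemannian metric.
\begin{enumerate}
\item $G$ satisfies L\'evy's inequality.
\item There is $C$ such that $\E U_n\leq C\,\E|S_n|$ for all independent
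symmetric $X_1,\dots,X_n$.
\item There is $C$ such that $|g|\leq C|g^2|$ for all $g\in G$.
\item The map $g\mapsto g^2$ is injective.
\item $G$ is exponential.
\end{enumerate}
In this case, the factor on the right of \eqref{Elevy} can be taken to be $7$.
\end{theorem}

The obstruction in Theorem~\ref{TA} is visible with two steps, and it
excludes even the circle. One can remove it by making the variables lazy, or
by adding the term $\Pb(M_n>t)$ familiar from the Hoffmann-J{\o}rgensen
inequality. Our second main result shows that both remedies lead to the same
class of groups. Let $\mathfrak e(2)$ be the Lie algebra of $E(2)$.

\begin{theorem}\label{TB}
The following are equivalent for a connected Lie group $G$ with a
left-invariant Riemannian metric. In (1)--(4), $X_1,\dots,X_n$ ranges over
finite sequences of independent symmetric variables.
\begin{enumerate}
\item There is $C$ such that $\Pb(U_n>Ct)\leq7\,\Pb(|S_n|>t)$ whenever $t>0$
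and $\Pb(|X_k|\leq t)\geq1/2$ for all $k$.
\item There is $C$ such that
$\Pb(U_n>Ct)\leq C\,\Pb(|S_n|>t)+C\,\Pb(M_n>t)$ for all $t>0$.
\item There is $C$ such that \eqref{Elevy} holds whenever the $X_k$ are lazy.
\item There is $C$ such that $\E U_n\leq C(1+\E|S_n|)$ whenever the $X_k$ are
lazy and $M_n\leq1$.
\item $G$ has a compact normal subgroup $K$ such that $G/K$ is simply
connected and solvable, and the Lie algebra of $G/K$ has no quotient
isomorphic to $\mathfrak e(2)$.
\end{enumerate}
\end{theorem}

\subsection{Examples, and additional previous work}

Theorem~\ref{TA} gives L\'evy's inequality over all simply connected
nilpotent Lie groups, the $ax+b$ group, $\mathrm{Sol}$, and the real upper
triangular matrices with positive diagonal. It follows over every finitely
generated torsion-free nilpotent group with a word metric, since such a group
is a cocompact lattice in its Malcev completion. It also follows over every
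Carnot group with its Carnot--Carath\'eodory metric: dilate so that $t=1$,
and use that this metric is quasi-isometric to a Riemannian one.

Theorem~\ref{TB} adds all compact connected Lie groups, all connected
nilpotent Lie groups, and the universal cover of
$\mathrm{Aff}(\C)=\C\rtimes\C^\times$. Its conditions fail for noncompact
semisimple groups, for $\mathrm{Aff}(\C)$, and for the universal cover
$\widetilde E(2)$ of $E(2)$. So they pass neither to quotients nor to closed
subgroups. Nor are they determined by the underlying metric space, because
$\widetilde E(2)$ has a flat left-invariant metric \cite{Mi}, which makes it
isometric to $\R^3$.

The closest non-abelian results known to us are the following. The
Burkholder--Davis--Gundy inequalities of Friz--Victoir \cite{FV} and
Chevyrev--Friz \cite{CF} control moments of the lift of an $\R^d$-valued
martingale to a free nilpotent group; in our setting, this corresponds to
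horizontal steps. Brieussel--Tessera--Zheng \cite{BTZ} show that
$U_n/\sqrt n$ is subgaussian for i.i.d.\ centered, compactly supported steps
in an amenable connected Lie group. Like us, they treat the exponential
radical separately. Liao \cite{Li} proves a three-series theorem over all Lie
groups, and Lemma~\ref{Llocal} below is a quantitative relative of it. These
results do not compare the tails of $U_n$ and $|S_n|$ for arbitrary symmetric
steps.

\begin{remark}
The failures above require the law of $X_k$ to vary with $k$. If the $X_k$
are symmetric and i.i.d., resample the last $k$ of them to get $S_n'$. Then
$S_n^{-1}S_n'$ has the law of $S_{2k}$. Hence
$\Pb(|S_j|>3t)\leq2\Pb(|S_n|>t)+\Pb(|X_1|>t)$ for $j\leq n$, and the
L\'evy--Ottaviani inequality \cite[\S4]{Kh} gives, over every $G$,
\[
\Pb(U_n>9t)\leq6\,\Pb(|S_n|>t)+3\,\Pb(|X_1|>t).
\]
\end{remark}

\subsection{Reduction to confined systems}

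If $S_n$ is usually small, then the whole path $(S_k)$ usually shadows a
deterministic path $(c_k)$. Centering products in this way goes back at least
to Csisz\'ar \cite{Cs}. The problem is to bound the $c_k$.

\begin{definition}
Let $r>0$. Independent symmetric variables $X_1,\dots,X_n$ and \emph{centers}
$c_0=e,c_1,\dots,c_n\in G$ form an \emph{$r$-confined system} if, with
$Y_k:=c_{k-1}X_kc_k^{-1}$:
\begin{enumerate}
\item[(C1)] $|Y_k|\leq r$ almost surely, for each $k$;
\item[(C2)] $\Pb(\max_{0\leq i<j\leq n}|Y_{i,j}|>r)\leq1/4$;
\item[(C3)] for each $k$ there is $x_k\in G$ with $|x_k|\leq r$ and
$|c_{k-1}x_k^{\pm1}c_k^{-1}|\leq r$ for both signs.
\end{enumerate}
\end{definition}

These conditions persist when one increases $r$, takes an initial segment, or
passes to a quotient group. We always write $Z_k:=c_{k-1}X_kc_{k-1}^{-1}$ and
$h_k:=c_{k-1}c_k^{-1}$. The $Z_k$ are independent and symmetric, and
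\begin{equation}\label{EZ}
Y_k=Z_kh_k,\qquad h_{i,j}=c_ic_j^{-1},\qquad
|Z_k^2|=|(Z_kh_k)(Z_k^{-1}h_k)^{-1}|\leq2r\ \text{ a.s.}
\end{equation}

\begin{lemma}\label{Lcenter}
Let $X_1,\dots,X_n$ be independent and symmetric, $t>0$, and
$p:=\Pb(|S_n|>t)\leq1/7$. Suppose that either (a)~$\Pb(|X_k|\leq t)\geq1/2$
for all $k$, or (b)~$|g|\leq A|g^2|$ for all $g\in G$. Then there are
$c_0,\dots,c_n$ with
\[
q:=\Pb\Big(\max_k|S_kc_k^{-1}|>2t\Big)\leq\frac p{1-p}
\]
that are the centers of an $r$-confined system. Here $r=4t$ in case (a), and
$r=(8A+4)t$ in case (b).
\end{lemma}

\begin{proof}
Put $c_0=c_n=e$. For $0<k<n$, Fubini's theorem gives a value $c_k$ of $S_k$
with $\Pb(|c_kX_{k,n}|>t)\leq p$. Then $Y_{0,k}=S_kc_k^{-1}$ and
$Y_{k,n}=c_kX_{k,n}$. If $k$ is the first index with $|Y_{0,k}|>2t$, and if
$|Y_{k,n}|\leq t$, then $|S_n|>t$. Summing over $k$ and using independence,
as in Ottaviani's inequality, gives $q(1-p)\leq p$. In particular $q\leq1/6$.

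Let $F_k=F_k^{-1}$ be the set of $x\in G$ with
$|c_{k-1}x^{\pm1}c_k^{-1}|\leq4t$ for both signs. Outside an event of
probability $q$, all $|Y_{i,j}|$ are at most $4t$. By symmetry, the event
$\{X_k\in F_k\ \forall k\}$ therefore has probability at least
$1-2q\geq2/3$. Conditioning on it preserves independence and symmetry, and
yields (C1) and (C2) with $r=4t$.

In case (a), the set $F_k$ meets the ball $\{|x|\leq t\}$, which gives (C3).
In case (b), \eqref{EZ} gives $|Z_k|\leq8At$ almost surely after
conditioning. So $|h_k|\leq(8A+4)t$, and (C3) holds with $x_k=e$.
\end{proof}

The positive parts of both theorems rest on the next result. It is proved in
Section~\ref{Ssuff}, after two sections of preparation.

\begin{prop}\label{Pmain}
If $G$ satisfies Theorem~\ref{TB}(5), there is $C$ such that
$\max_k|c_k|\leq Cr$ for every $r>0$ and every $r$-confined system.
\end{prop}

\section{Products of symmetric random matrices with a drift}

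Let $W_1,\dots,W_n$ be independent $GL_d(\C)$-valued variables, symmetric in
the above sense: $W_k^{-1}$ has the law of $W_k$. Let $H_k\in GL_d(\C)$ be
deterministic, and suppose that each $V_k:=W_kH_k$ is bounded. We write
$\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt
norm, and set
\[
B_k:=\E V_k,\qquad v_k:=\E\|V_k-B_k\|_2^2 .
\]
The plan is to bound $B_{i,j}$ and $\sum_kv_k$ by a martingale argument.
Symmetry makes $B_k-H_k$ of order $v_k$ rather than $\sqrt{v_k}$, and this
transfers the bound to $H_{i,j}$.

\begin{lemma}\label{Ltools}
Fix $0\leq i\leq j\leq n$.
\begin{enumerate}
\item If $\tau\in[i,j]$ is a stopping time, then $\Xi:=V_{i,\tau}B_{\tau,j}$
has mean $B_{i,j}$. Suppose also that for $i<k\leq j$ we have
$\|B_{k,j}^{-1}\|\leq A$, and $\|V_{i,k-1}^{-1}\|\leq A$ on $\{\tau\geq k\}$.
Then for every fixed matrix $Q$,
\[
\Pb(\tau=j)\sum_{i<k\leq j}v_k\leq A^4\,\E\|\Xi-Q\|_2^2 .
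\]
\item We have $B_k-H_k=\frac12\E[W_k+W_k^{-1}-2I]H_k$ and
$\E\|W_k-W_k^{-1}\|^2\leq4\|H_k^{-1}\|^2v_k$. Moreover, if $W$ and $W+I$ are
invertible, then
\[
W+W^{-1}-2I=(W-W^{-1})^2\,W(W+I)^{-2}.
\]
\item If $\|B_{i',j'}\|\leq\beta$ whenever $i\leq i'\leq j'\leq j$, then
\[
\|H_{i,j}-B_{i,j}\|\leq
\beta\Big(\exp\Big(\beta\sum_{i<k\leq j}\|H_k-B_k\|\Big)-1\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The sequence $V_{i,k}B_{k,j}$ is a martingale with increments
$\Delta_k=V_{i,k-1}(V_k-B_k)B_{k,j}$. So $\E\,\Xi=B_{i,j}$, and
\[
\E\|\Xi-Q\|_2^2\geq\E\|\Xi-B_{i,j}\|_2^2
=\sum_k\E\big[\mathbf 1_{\tau\geq k}\|\Delta_k\|_2^2\big]
\geq A^{-4}\sum_k\Pb(\tau\geq k)\,v_k .
\]
(2) The matrix $V_k':=W_k^{-1}H_k$ has the law of $V_k$, and
$W_k-W_k^{-1}=(V_k-V_k')H_k^{-1}$. This gives the first two claims. The third
is an identity of rational functions.

(3) Expand the product of the matrices $B_k+(H_k-B_k)$.
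\end{proof}

\subsection{Products near the identity}

\begin{lemma}\label{Llocal}
For each $d$ there is $\varepsilon_0\in(0,1/12]$ with the following property.
Let $0<\varepsilon\leq\varepsilon_0$. Suppose $\|H_k-I\|\leq\varepsilon$ and
$\|V_k-I\|\leq\varepsilon$ almost surely for all $k$, and
$\Pb(\max_{i<j}\|V_{i,j}-I\|>\varepsilon)\leq1/4$. Then
$\|H_{0,n}-I\|\leq7\varepsilon$.
\end{lemma}

\begin{proof}
Let $b:=\max_{i\leq j}\|B_{i,j}-I\|$. Given $i\leq j$, let $\tau$ be the
first $k\in(i,j]$ with $\|V_{i,k}-I\|>\varepsilon$, or $j$ if there is none.
Then $\Pb(\tau<j)\leq1/4$ and $\|V_{i,\tau}-I\|\leq3\varepsilon$, so
\[
\|\Xi-I\|\leq3\varepsilon+2b\,\mathbf 1_{\tau<j}.
\]
Taking means gives $b\leq3\varepsilon+b/2$. Hence $b\leq6\varepsilon$ and
$\|\Xi-I\|\leq15\varepsilon$. Lemma~\ref{Ltools}(1), with $(i,j)=(0,n)$,
$A=2$ and $Q=I$, now gives $\sum_kv_k\leq C\varepsilon^2$. Since
$\|W_k-I\|\leq3\varepsilon$, part (2) gives
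$\sum_k\|B_k-H_k\|\leq C\varepsilon^2$. By part (3),
$\|H_{0,n}-I\|\leq6\varepsilon+C\varepsilon^2$, where $C$ depends only
on~$d$.
\end{proof}

\subsection{Triangular products}

We will use the following theorem of B\'ar\'any and Grinberg \cite{BG}: any
sequence of vectors of norm at most $1$ in $\R^m$ can be given signs so that
all partial sums have norm at most $2m$.

\begin{prop}\label{Ptri}
Let $G$ be simply connected, and let $\rho:G\to GL_d(\C)$ be a representation
by upper triangular matrices. Then $\|\rho(c_n)\|\leq e^{Cr}$ for every
$r$-confined system with $r\geq1$.
\end{prop}

\begin{proof}
Call a number or a matrix \emph{moderate} if its norm is at most $e^{Cr}$,
with $C$ independent of the system and of $r$. By Cramer's rule, a moderate
triangular matrix has a moderate inverse if its diagonal entries do. We use
this repeatedly.

The diagonal entries of $\rho(g)$ are $e^{\lambda_p(g)}$, for a continuous
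homomorphism $\lambda=(\lambda_1,\dots,\lambda_d):G\to\C^d$. Since
$\lambda(X_k)=\lambda(Z_k)=\frac12\lambda(Z_k^2)$, \eqref{EZ} gives
$\|\lambda(X_k)\|\leq Cr$ almost surely. Fix a moderate $\Lambda\geq1$ such
that $e^{\|\lambda(X_k)\|}\leq\Lambda$ almost surely, and
$\|\rho(g)\|\leq\Lambda$ for $|g|\leq2r$. Put $W_k:=\rho(Z_k)$ and
$H_k:=\rho(h_k)$, so that $V_k=\rho(Y_k)$. Let
$\sigma_k^2:=\E\|\lambda(X_k)\|^2$.

\smallskip
\emph{Step 1: the diagonal.} We claim that
\begin{equation}\label{Ediag}
\max_k\|\lambda(c_k)\|\leq Cr,\qquad\sum_k\sigma_k^2\leq Cr^2 .
\end{equation}
By (C2), $\max_k\|\lambda(S_k)-\lambda(c_k)\|\leq Cr$ with probability at
least $3/4$. By symmetry the same holds with $-\lambda(S_k)$ in place of
$\lambda(S_k)$. These two events intersect, which gives the first bound.
Hence the path $(\lambda(S_k))$ stays in a ball of radius $Cr$ about $0$ with
probability at least $3/4$. Stopping the martingale
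$\|\lambda(S_k)\|^2-\sum_{l\leq k}\sigma_l^2$ when the path leaves this ball
gives the second bound.

\smallskip
\emph{Step 2: quiet intervals.} For an interval $J=(a,b]$ of integers, let
$p_J:=\Pb(\max_{a\leq i<j\leq b}|Y_{i,j}|>r)$. Call $J$ \emph{quiet} if both
$p_J$ and $\sum_{k\in J}\sigma_k^2$ are at most $1/(2\Lambda)$. For any
family of disjoint intervals, independence and (C2) give
$\prod(1-p_J)\geq3/4$, so $\sum p_J\leq1$. With \eqref{Ediag}, this shows
that any family of disjoint non-quiet intervals has moderate size.

Starting from the left, take the longest quiet interval (possibly empty),
then a singleton, and repeat. Each such interval together with the next
singleton is non-quiet. So this greedy procedure splits $(0,n]$ into
moderately many quiet intervals and singletons. In Steps 3 and 4 we fix a
quiet interval $J=(a,b]$, and all indices lie in $[a,b]$.

\smallskip
\emph{Step 3: means and variances on $J$.} Let
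$\beta:=\max_{i\leq j}\|B_{i,j}\|$. Given $i\leq j$, let $\tau$ be the first
$k\in(i,j]$ with $|Y_{i,k}|>r$, or $j$ if there is none. By (C1),
$\|V_{i,k}^{\pm1}\|\leq\Lambda$ for $i\leq k\leq\tau$. Also
$\Pb(\tau<j)\leq1/(2\Lambda)$. So Lemma~\ref{Ltools}(1) gives
$\beta\leq\Lambda+\beta/2$, that is, $\beta\leq2\Lambda$.

By symmetry, the $p$th diagonal entry of $B_{i,j}$ is
\[
e^{\lambda_p(c_i)-\lambda_p(c_j)}\prod_{i<k\leq j}\E\cosh\lambda_p(X_k).
\]
As $|\cosh z-1|\leq|z|^2e^{|z|}$, the product over $k$ has modulus at least
$1-\Lambda\sum_{k\in J}\sigma_k^2\geq1/2$. So $B_{i,j}^{-1}$ is moderate, by
\eqref{Ediag}. Lemma~\ref{Ltools}(1), with $(i,j)=(a,b)$ and $Q=0$, now shows
that $\sum_{k\in J}v_k$ is moderate.

\smallskip
\emph{Step 4: the drift on $J$.} Let $k\in J$. Since $\sigma_k^2<1$, there is
a value $z$ of $Z_k$ with $\|\lambda(z)\|\leq1$, $|z^2|\leq2r$ and
$|zh_k|\leq r$. The diagonal entries of $T:=\rho(z)$ have modulus at most $3$
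and real part at least $1/6$, and $T^2$ is moderate. For $p<q$,
\[
(T_{pp}+T_{qq})T_{pq}=(T^2)_{pq}-\sum_{p<s<q}T_{ps}T_{sq}.
\]
By induction on $q-p$, the matrix $T$ is moderate. Hence
$H_k=T^{-1}\rho(zh_k)$ and its inverse are moderate. So are
$W_k=V_kH_k^{-1}$ and its inverse, almost surely.

If $\|\lambda(Z_k)\|\leq1$, then $(W_k+I)^{-1}$ is moderate too. We use the
identity in Lemma~\ref{Ltools}(2) in this case, and the trivial bound
otherwise, to get
\[
\|W_k+W_k^{-1}-2I\|\leq
e^{Cr}\big(\|W_k-W_k^{-1}\|^2+\|\lambda(Z_k)\|^2\big)\quad\text{a.s.}
\]
Thus $\|B_k-H_k\|\leq e^{Cr}(v_k+\sigma_k^2)$, and
$\sum_{k\in J}\|B_k-H_k\|$ is moderate. Split $J$ greedily into moderately
many intervals $(i,j]$, each of which is a singleton or has
$\sum_{i<k\leq j}\|B_k-H_k\|\leq1/(2\Lambda)$. On each of them $H_{i,j}$ is
moderate, by the above or by Lemma~\ref{Ltools}(3). So is its inverse, by
\eqref{Ediag}.

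\smallskip
\emph{Step 5: assembling the intervals.} We now have a partition
$0=m_0<\dots<m_L=n$ with $L$ moderate. For each $l$ we can write
$c_{m_l}=u_l\,c_{m_{l-1}}y_l$ with $\rho(u_l)$ and $\rho(y_l)$ moderate. For
an interval $(i,j]$ from Step 4, take $u_l=h_{i,j}^{-1}$ and $y_l=e$. For a
singleton $\{k\}$ from Step 2, use (C3): take $y_l=x_k^{\pm1}$ with either
sign, and $u_l=(c_{k-1}y_lc_k^{-1})^{-1}$. Thus
\[
c_{m_l}=(u_l\cdots u_1)(y_1\cdots y_l).
\]
By \cite{BG}, we can choose the signs so that
$\|\lambda(y_1\cdots y_l)\|\leq Cr$ for all $l$. Then also
$\|\lambda(u_l\cdots u_1)\|\leq Cr$, by \eqref{Ediag}.

So each of $\rho(u_L\cdots u_1)$ and $\rho(y_1\cdots y_L)$ is a product of
$L$ triangular matrices with the following property, for some moderate
$A\geq1$: the factors, and the diagonal parts of all products of consecutive
factors, have norm at most $A$. Split each factor into its diagonal and
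strictly upper triangular parts, and expand. Terms with $d$ or more strictly
triangular factors vanish. Hence the product has norm at most
$\sum_{s<d}L^s(2A)^sA^{s+1}$, which is moderate.
\end{proof}

\section{Lengths in solvable Lie groups, following Guivarc'h}

This section contains no probability. It shows how to read lengths off
matrices.

\subsection{Nilpotent groups}

Let $N$ be a simply connected nilpotent Lie group of step $s$. Choose a basis
of its Lie algebra adapted to the lower central series. Let $y_p$ be the
corresponding exponential coordinates, and let $w_p\in\{1,\dots,s\}$ be their
weights. Guivarc'h \cite{Gu1} showed that
\begin{equation}\label{Eguiv}
C^{-1}(1+|g|)\leq1+\max_p|y_p(g)|^{1/w_p}\leq C(1+|g|),\qquad\forall g\in N.
\end{equation}
In particular, $|g|\leq C(1+|g^2|)$. Let $\ab(g)\leq|g|$ be the length of the
image of $g$ in the vector group $N/[N,N]$.

\begin{lemma}\label{Lnil}
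There are $d$, $C$, and representations $\pi_R:N\to GL_d(\R)$ for $R\geq1$,
such that:
\begin{enumerate}
\item if $1+|g|\leq R$, then
$\|\pi_R(g)-I\|\leq C\big(\ab(g)/R+(1+|g|)^2/R^2\big)$;
\item if $\|\pi_R(g)-I\|\leq1$, then $|g|\leq CR$.
\end{enumerate}
Consequently, for all $g_1,\dots,g_m\in N$,
\begin{equation}\label{Eblocks}
|g_1\cdots g_m|\leq C\sum_j\ab(g_j)+C\Big(\sum_j(1+|g_j|)^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $[\alpha]:=\sum_p\alpha_pw_p$ for the weighted degree of a monomial
$y^\alpha$. By the Baker--Campbell--Hausdorff formula,
\[
y^\alpha(xg)=y^\alpha(x)+\sum_{[\beta]<[\alpha]}q_{\alpha\beta}(g)\,y^\beta(x),
\]
where $q_{\alpha\beta}$ is a polynomial of weighted degree at most
$[\alpha]-[\beta]$ that vanishes at $e$. So $N$ acts by right translation on
the polynomials of weighted degree at most $s$. Let $\pi_R$ be this action,
written in the basis $R^{-[\alpha]}y^\alpha$.

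The nonzero entries of $\pi_R(g)-I$ are $q_{\alpha\beta}(g)R^{-k}$, where
$k=[\alpha]-[\beta]\geq1$. They are $O(\ab(g)/R)$ if $k=1$, and
$O((1+|g|)^k/R^k)$ in general, by \eqref{Eguiv}. This proves (1). Among these
entries are the numbers $y_p(g)R^{-w_p}$, so (2) also follows from
\eqref{Eguiv}.

Finally, let $R$ be the right side of \eqref{Eblocks}, with a large constant.
Then (1) gives $\sum_j\|\pi_R(g_j)-I\|\leq1/2$. So
$\|\pi_R(g_1\cdots g_m)-I\|\leq1$, and (2) applies.
\end{proof}

\subsection{Solvable groups}\label{Ssolv}

Let $G$ be simply connected and solvable. By the theorems of Ado and Lie, it
has an upper triangular representation $\rho:G\to GL_d(\C)$ whose
differential $\rho_*$ is injective. For $w\in[\g,\g]$, the matrix $\rho_*(w)$
is nilpotent, so it is recovered from $\rho(\exp w)$ by a terminating
logarithmic series. Hence
\begin{equation}\label{Elog}
\|w\|\leq C\|\rho(\exp w)\|^d,\qquad\forall w\in[\g,\g].
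\end{equation}
Lie's theorem also shows that a minimal ideal of a solvable Lie algebra can
be identified with $\R$ or $\C$, so that the algebra acts on it by scalars.

We also use the \emph{exponential radical} of Guivarc'h \cite{Gu2} and Osin
\cite{Os}. This is a closed normal subgroup $\exp\mathfrak r$, with
$\mathfrak r\subseteq[\g,\g]$, that has two properties:
\begin{itemize}
\item $|\exp w|\leq C\log(2+\|w\|)$ for all $w\in\mathfrak r$;
\item $G/\exp\mathfrak r$ has polynomial growth; equivalently \cite{Gu1}, all
eigenvalues in the adjoint representation of $\g/\mathfrak r$ lie in $\ii\R$.
\end{itemize}

\begin{lemma}\label{Lsolv}
Suppose $\g$ has no quotient $\mathfrak e(2)$. Then the simply connected
group $N:=G/\exp\mathfrak r$ is nilpotent. Writing $\bar g$ for the image of
$g\in G$ in $N$, we have
\[
|g|\leq C\big(1+|\bar g|+\log^+\|\rho(g)\|\big).
\]
\end{lemma}

\begin{proof}
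Suppose $\g/\mathfrak r$ is not nilpotent, and let $\mathfrak q$ be a
non-nilpotent quotient of it of least dimension. The last term $\mathfrak v$
of the lower central series of $\mathfrak q$ satisfies
$[\mathfrak q,\mathfrak v]=\mathfrak v\neq0$, and lies in every nonzero
ideal. So $\mathfrak v\cong\C$, and $\mathfrak q$ acts on it by $\ii f$ for a
real linear form $f\neq0$. Pick $\theta$ with $f(\theta)=1$. As $\ad\theta$
is invertible on $\mathfrak v$ and nilpotent on $\mathfrak q/\mathfrak v$,
its generalized kernel $\mathfrak h$ is a subalgebra complementary to
$\mathfrak v$. Then $\mathfrak h\cap\ker f$ is an ideal of $\mathfrak q$ not
containing $\mathfrak v$, so it is zero. Thus
$\mathfrak q\cong\mathfrak e(2)$, a contradiction.

Now write $g=g_0\exp w$ with $|g_0|=|\bar g|$ and $w\in\mathfrak r$. By
\eqref{Elog}, $\|w\|\leq Ce^{C|\bar g|}\|\rho(g)\|^d$. The bound on $|\exp w|$
completes the proof.
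\end{proof}

\begin{lemma}\label{Lsqrt}
If $G$ is exponential, then $|g|\leq C|g^2|$ for all $g\in G$.
\end{lemma}

\begin{proof}
Duhamel's expansion about the diagonal part of a triangular matrix $T$
terminates, and gives
\begin{equation}\label{Eexp}
\|e^T\|\leq Ce^{\max_p|T_{pp}|}(1+\|T\|)^d .
\end{equation}
Also, an $\R$-linear map $\alpha:\g\to\C$ vanishing on $[\g,\g]$ integrates
to a homomorphism, so $|\alpha(\log g)|\leq C|g|$. This applies to the
diagonal entries of $\rho_*$.

We first show, by induction on $\dim G$, that $\|\log g\|\leq e^{C(1+|g|)}$.
This is clear if $G$ is abelian. Otherwise, choose a minimal ideal
$\mathfrak v\subseteq[\g,\g]$. It is abelian, and each $\xi\in\g$ acts on it
by a scalar $\alpha(\xi)$. Write $\log g=\xi+v$ with $v\in\mathfrak v$ and
$\xi\perp\mathfrak v$. The group $G/\exp\mathfrak v$ is exponential, so
$\|\xi\|\leq e^{C(1+|g|)}$ by induction. The formula for the differential of
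$\exp$, applied along $s\mapsto\xi+sv$, gives
\[
\exp(-\xi)\,g=\exp\big(\phi(\alpha(\xi))v\big),\qquad
\phi(z):=(1-e^{-z})/z .
\]
By \eqref{Eexp} and \eqref{Elog}, $\|\phi(\alpha(\xi))v\|\leq e^{C(1+|g|)}$.
The range of $\alpha$ meets $\ii\R$ only in $0$, so it lies in a real line
other than $\ii\R$. On such a line, $|\phi(z)|^{-1}\leq C(1+|z|)$. Since
$|\alpha(\xi)|\leq C|g|$, this bounds $v$ and completes the induction.

Put $\sqrt g:=\exp(\frac12\log g)$. By \eqref{Eexp},
$\|\rho(\sqrt g)\|\leq e^{C(1+|g|)}$. The eigenvalue condition excludes a
quotient $\mathfrak e(2)$, so Lemma~\ref{Lsolv} and \eqref{Eguiv} give
$|\sqrt g|\leq C(1+|g|)$. For $|g|\leq1$ we have $|\sqrt g|\leq C|g|$,
because the square root is smooth and fixes $e$. So $|\sqrt g|\leq C|g|$ for
all $g$.
\end{proof}

\section{The proofs of the inequalities}\label{Ssuff}

\begin{proof}[Proof of Proposition~\ref{Pmain}]
Initial segments are confined, so it suffices to bound $|c_n|$.

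\emph{Small $r$.} By Ado's theorem, there are $\eta>0$ and a map $\rho$ from
$\{|g|\leq2\eta\}$ to some $GL_d(\C)$ such that $\|\rho(g)-I\|$ is comparable
to $|g|$, and $\rho(gg')=\rho(g)\rho(g')$ for $|g|,|g'|\leq\eta$. Suppose
that $|c_k|\leq\eta$ for all $k<n$. Conjugation by these elements is
uniformly Lipschitz, so (C3) gives
\[
|h_k|\leq|c_{k-1}x_k^{-1}c_{k-1}^{-1}|+|c_{k-1}x_kc_k^{-1}|\leq Cr,
\qquad k\leq n.
\]
Hence also $|Z_k|\leq Cr$ almost surely. For small $r$ we may therefore put
$W_k:=\rho(Z_k)$ and $H_k:=\rho(h_k)$. Multiplying one factor at a time shows
that $H_{0,n}=\rho(c_n^{-1})$, and that $V_{i,j}=\rho(Y_{i,j})$ for all $i<j$
outside the event in (C2). Lemma~\ref{Llocal} with $\varepsilon=Cr$ gives
$|c_n|\leq Cr$, which is at most $\eta$ for small $r$. By induction on $n$,
there is $r_0\in(0,1]$ such that $|c_n|\leq Cr$ whenever $r\leq r_0$.

\emph{Large $r$.} Let $r\geq1$. Lengths in $G$ and $G/K$ differ by at most
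the diameter of $K$, so we may assume that $K$ is trivial. Take $\rho$ and
$N$ as in Section~\ref{Ssolv}. In $N$, \eqref{EZ} and \eqref{Eguiv} give
$|\bar Z_k|\leq Cr$ almost surely, and hence $|\bar h_k|\leq Cr$. Let
$R=C_1r$ with $C_1$ large. By Lemma~\ref{Lnil}(1), the matrices
$\pi_R(\bar Z_k)$ and $\pi_R(\bar h_k)$ satisfy the hypotheses of
Lemma~\ref{Llocal} with $\varepsilon=\varepsilon_0$. So
$\|\pi_R(\bar c_n^{\,-1})-I\|\leq1$, and Lemma~\ref{Lnil}(2) gives
$|\bar c_n|\leq Cr$. Also $\log^+\|\rho(c_n)\|\leq Cr$, by
Proposition~\ref{Ptri}. Lemma~\ref{Lsolv} now yields $|c_n|\leq Cr$.

Finally, if $r_0<r<1$ then the system is $1$-confined, so
$|c_n|\leq C\leq Cr/r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TB}, except for $(4)\Rightarrow(5)$]
Assume (5), let $t$ be as in (1), and put $p:=\Pb(|S_n|>t)$. If $p>1/7$ there
is nothing to prove. Otherwise, take the centers from Lemma~\ref{Lcenter}(a).
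Proposition~\ref{Pmain} gives $|c_k|\leq Ct$ for all $k$. Since
$|S_k|\leq|S_kc_k^{-1}|+|c_k|$, we get
\begin{equation}\label{Efinal}
\Pb(U_n>(C+2)t)\leq p/(1-p)\leq7p .
\end{equation}
This proves (1). Clearly (1) implies (3). It also implies (2), which is
trivial when $\Pb(M_n>t)>1/2$. Each of (2) and (3) implies (4), by
integrating in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TA}]
Integrating in $t$ shows $(1)\Rightarrow(2)$. For $(2)\Rightarrow(3)$, let
$X_1,X_2$ be uniform on $\{g,g^{-1}\}$; then $U_2\geq|g|$ and
$|S_2|\leq|g^2|$. Clearly $(5)\Rightarrow(4)$.

Assume (3) or (4). Then $G$ has no element of order two, and the square roots
of any given element form a bounded set. So $G$ contains no circle. Hence its
maximal compact subgroup is trivial, and $G$ is simply connected. Suppose
some $\ad\theta$ has a nonzero purely imaginary eigenvalue. After rescaling
$\theta$, there is $\xi\neq0$ with $(\ad\theta)^2\xi=-\xi$. Then
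$\Ad(\exp\pi\theta)\xi=-\xi$, so
\[
\big(\exp(\pi\theta)\exp(s\xi)\big)^2=\exp(2\pi\theta),\qquad\forall s\in\R .
\]
Thus $\exp(\R\xi)$ has compact closure, a contradiction. So there are no such
eigenvalues. A non-solvable real Lie algebra contains $\mathfrak{su}_2$ or
$\mathfrak{sl}_2(\R)$, and both of these do have such eigenvalues. Hence $G$
is solvable, and (5) follows from the Dixmier--Saito theorem.

Finally, assume (5). Then Theorem~\ref{TB}(5) holds with $K$ trivial, and
Lemma~\ref{Lsqrt} allows us to use Lemma~\ref{Lcenter}(b). So the argument
for \eqref{Efinal} works for every $t>0$. This proves (1), with the
factor~$7$.
\end{proof}

\section{Dragging by symmetric noise}

It remains to prove $(4)\Rightarrow(5)$ in Theorem~\ref{TB}, which we do by
generalizing Example~\ref{Xzeno}. Let $\gamma_1,\gamma_2,\dots$ be
independent standard Gaussians, and $\Gamma_k:=\gamma_1+\dots+\gamma_k$.

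\begin{lemma}\label{Ldrag}
If Theorem~\ref{TB}(4) holds, then there is $C$ such that for all
$\theta\in\g$, $n\geq1$ and $h_1,\dots,h_n\in G$,
\begin{equation}\label{Edrag}
|h_1\cdots h_n|\leq C(1+\E|P|),\qquad\text{where }
P:=\exp(\gamma_1\theta)h_1\cdots\exp(\gamma_n\theta)h_n .
\end{equation}
\end{lemma}

\begin{proof}
Write $P=Sh_{0,n}$, where $S=\prod_k\exp(\gamma_k\theta_k)$ and
$\theta_k=\Ad(h_{0,k-1})\theta$. Let $(P',S')$ be an independent copy of
$(P,S)$. Then $SS'^{-1}=PP'^{-1}$.

Replace each Gaussian by a sum of $m$ independent variables taking the values
$0,\sqrt{2/m},-\sqrt{2/m}$ with probabilities $\frac12,\frac14,\frac14$. For
large $m$, this turns $SS'^{-1}$ into a product of independent lazy symmetric
variables of length at most $1$, and $S$ into one of its partial products.
Apply (4) and let $m\to\infty$. The two lengths converge in law by the
central limit theorem, and are bounded in $L^2$. So
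\[
\E|S|\leq C(1+\E|SS'^{-1}|)\leq C(1+2\E|P|).
\]
Now use $|h_{0,n}|\leq|S|+|P|$.
\end{proof}

Fix $\theta\in\g$. Call $\xi\in\g$ \emph{rotating} if
$(\ad\theta)^2\xi=-\omega^2\xi$ for some $\omega>0$. In that case
$e^{s\ad\theta}\xi=\cos(\omega s)\xi+\omega^{-1}\sin(\omega s)[\theta,\xi]$.
Such vectors average out along the walk $(\Gamma_k)$, because for every
interval $J$ of $\ell$ integers,
\begin{equation}\label{Eavg}
\E\Big|\sum_{k\in J}e^{\ii\omega\Gamma_k}\Big|^2
=\sum_{k,k'\in J}e^{-\omega^2|k-k'|/2}\leq C_\omega\ell .
\end{equation}

\begin{lemma}\label{Lrot}
Suppose \eqref{Edrag} holds. For each rotating $\xi$ there is a number
$A(\xi)$ such that, for all rotating $\xi_1,\dots,\xi_m$ and all integers
$\ell\geq1$,
\[
|\exp\xi_1\cdots\exp\xi_m|\leq
C\Big(1+\ell^{-1/2}\sum_jA(\xi_j)+\E|\exp(\Gamma_{m\ell^2}\theta)|\Big).
\]
\end{lemma}

\begin{proof}
Let $n=m\ell^2$, and $h_k=\exp(\xi_j/\ell^2)$ for
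$(j-1)\ell^2<k\leq j\ell^2$. For such $k$, put
$a_k:=\ell^{-2}e^{\Gamma_k\ad\theta}\xi_j$. Then
$P=\exp a_1\cdots\exp a_n\cdot\exp(\Gamma_n\theta)$. For any finite sequence
$(b_k)$ in $\g$,
\[
\Big|\prod_k\exp b_k\Big|\leq
\Big\|\sum_kb_k\Big\|+C\Big(\sum_k\|b_k\|\Big)^2 .
\]
Indeed, this follows from the Baker--Campbell--Hausdorff formula if
$\sum_k\|b_k\|$ is small, and from the triangle inequality otherwise. Split
the $\ell^2$ factors $\exp a_k$ belonging to $\xi_j$ into $\ell$ blocks of
$\ell$ factors. By \eqref{Eavg}, the product over each block has expected
length at most $A(\xi_j)\ell^{-3/2}$, for a suitable $A(\xi_j)$. Sum over the
blocks and apply \eqref{Edrag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TB}, $(4)\Rightarrow(5)$]
By Lemma~\ref{Ldrag}, \eqref{Edrag} holds.

\smallskip
\emph{Step 1: a maximal compact subgroup $K$ is normal.} Let
$T=\exp(\R\theta)$ be a circle in $G$. Then $\g$ is spanned by
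$\mathfrak z:=\ker\ad\theta$ and the rotating vectors. Let $L$ be the closure
of the group generated by the exponentials of rotating vectors. Since $T$ is
bounded, letting $\ell\to\infty$ in Lemma~\ref{Lrot} shows that $L$ is
compact. The set $\exp\mathfrak z$ normalizes $L$, centralizes $T$, and
generates $G$ together with $L$. So $L$ is normal and $T$ is central modulo
$L$. Hence $TL$ is a compact normal subgroup.

The group $K$ is generated by finitely many circles. So it lies in a compact
normal subgroup, which equals $K$ by maximality. Now \eqref{Edrag} passes to
$G/K$, because $\theta$ and the $h_k$ can be lifted, and lengths change by a
bounded amount. We may therefore assume that $G$ is simply connected and has
no nontrivial compact subgroup.

\smallskip
\emph{Step 2: $G$ is solvable.} Otherwise $\g$ contains $\mathfrak{su}_2$ or
$\mathfrak{sl}_2(\R)$. The former would give a nontrivial compact subgroup.
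In the latter, take
$\theta=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and the
rotating vector
$\xi=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$.
Lemma~\ref{Lrot} gives $|\exp(m\xi)|\leq C(m\ell^{-1/2}+\ell\sqrt m)$ for all
$m,\ell\geq1$, so $|\exp(m\xi)|=o(m)$. But $\ad\xi$ has the eigenvalue $2$,
so $e^{2m}\leq\|\Ad\exp(m\xi)\|\leq e^{C|\exp(m\xi)|}$. This is a
contradiction.

\smallskip
\emph{Step 3: $\g$ has no quotient $\mathfrak e(2)$.} Suppose it does, and
lift the generator of the rotations to $\theta\in\g$. The nilpotent ideal
$[\g,\g]$ maps onto the translations. So some $\xi\in[\g,\g]$ in the
generalized kernel of $(\ad\theta)^2+1$ maps to a nonzero translation. As $G$
acts on the plane by isometries, $|\exp(n\xi)|\geq n/C$ for all $n$.

The vector $\xi$ need not be rotating, since $\ad\theta$ may have Jordan
blocks. We handle these using the nilshadow construction \cite{AG}. Let
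$\mathfrak n$ be the largest $\ad\theta$-invariant subspace of $[\g,\g]$ on
which all eigenvalues lie in $\ii\R$. It is a nilpotent subalgebra containing
$\xi$. Let $\ad\theta|_{\mathfrak n}=D+D'$ be the Jordan decomposition, with
$D$ semisimple and $D'$ nilpotent. These are commuting derivations, the
operators $e^{sD}$ are uniformly bounded, and $D^2\xi=-\xi$.

Let $N$ be the simply connected nilpotent group with Lie algebra
$\mathfrak n\rtimes\R\theta'$, where $\theta'$ acts by $D'$. Define
\[
\Phi:N\to G,\qquad\Phi\big(\exp(w)\exp(s\theta')\big):=\exp(w)\exp(s\theta),
\qquad w\in\mathfrak n,\ s\in\R .
\]
In left-invariant frames, the differential of $\Phi$ at this point is
$v+a\theta'\mapsto e^{-sD}v+a\theta$. So $\Phi$ is Lipschitz. Moving the
factors $\exp(\gamma_k\theta)$ and $\exp(\gamma_k\theta')$ to the right shows
that
\[
P:=\prod_{k=1}^n\exp(\gamma_k\theta)\exp(\xi)
=\Phi\Big(\prod_{k=1}^n\exp(\gamma_k\theta')\exp(e^{\Gamma_kD}\xi)\Big).
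\]
Take $n=\ell^2$, and write the product in $N$ as $g_1\cdots g_\ell$, where
each $g_j$ is a block of $\ell$ consecutive terms. Then
$\E(1+|g_j|)^2\leq C\ell^2$, and $\E\ab(g_j)\leq C\sqrt\ell$ by \eqref{Eavg}.
So \eqref{Eblocks} gives $\E|P|\leq C\ell^{3/2}$. By \eqref{Edrag},
$\ell^2\leq C|\exp(\ell^2\xi)|\leq C\ell^{3/2}$ for all $\ell$, which is
absurd.
\end{proof}

\begin{remark}
If the maximal compact subgroups of $G$ are not normal, the failure is as
strong as in Example~\ref{Xzeno}. Indeed, the group $L$ in Step 1 is then
unbounded for some circle $T$. So the proofs of Lemmas~\ref{Ldrag}
and~\ref{Lrot} produce sequences of independent lazy symmetric variables with
$M_n\leq1$ for which $\E|S_n|$ stays bounded and $\E U_n\to\infty$. This
happens, for instance, in $SL_d(\R)$ for every $d\geq2$.
\end{remark}

\end{document}
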